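# How to Certify the Success of Error-Driven Phonotactic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An error-driven phonotactic learner must come to reject the illicit forms without being told which they are. Magri and Kager (2015) prove that a learner which picks the closest informative loser does so on two segment inventories. This paper extends their guarantee to every pattern which passes an explicit test on its ranking conditions, in any idempotent typology with symmetric candidacy. The guarantee holds for every order of the data and tolerates corrupted data. For their main inventory, the paper determines exactly which non-increasing calibrated promotion amounts succeed. Rapidly decreasing amounts are shown to learn every inventory along any markedness hierarchy, which the original amounts do not.

## 1 Error-driven phonotactic learning and the problem of restrictiveness

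A *phonotactic pattern* is a set $L$ of licit forms. In Optimality Theory (Prince and Smolensky, 2004), patterns are generated by rankings of $f$ *faithfulness* and $m$ *markedness* constraints. A candidate pair $(x,y)$ *beats* $(x,z)$ when it is preferred by the highest constraint which tells them apart. A form is licit when it is the output for some underlying form. There may be infinitely many forms. I assume (1) throughout.

(1)
- a. Every form is a candidate of itself, and candidacy is symmetric.
- b. A pair $(x,y)$ violates some faithfulness constraint if and only if $x\neq y$.
- c. The typology is *idempotent*: $y$ is licit if and only if $(y,y)$ beats every other pair $(y,z)$.

In all the examples below, candidacy is an equivalence relation and the faithfulness constraints are featural IDENT constraints. Idempotency is then automatic (cf. Magri, 2018). Indeed, if $(y,z)$ beats $(y,y)$, the deciding constraint is a markedness constraint, and $y$ and $z$ agree on every feature whose IDENT constraint outranks it. Hence $(x,z)$ beats $(x,y)$ for every $x$ with these candidates.

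Compare a *winner* $(y,y)$ with a *loser* $(y,z)$. Let $W$ be the set of constraints preferring the winner. Each constraint $\ell$ preferring the loser yields an *elementary ranking condition* (ERC) $(W,\ell)$ (Prince, 2002). The ERCs obtained from all the losers form the *block* of $y$. There are finitely many distinct blocks, and equal ERCs in distinct blocks are kept apart.

The *width* of an ERC $e=(W_e,\ell_e)$ is $|W_e|$. By (1b), $W_e$ contains a faithfulness constraint and $\ell_e$ is a markedness constraint. Given a *ranking value* $\theta_K$ for each constraint $K$, the ERC is *satisfied* when some member of $W_e$ has a strictly larger value than $\ell_e$.

The *error-driven ranking algorithm* (EDRA) goes back to Tesar and Smolensky (1998) and Boersma (1998). I study the following version, whose line 4 is the loser subroutine of Magri and Kager (2015), henceforth MK.

1. Set the faithfulness constraints to $0$ and the markedness constraints to $\theta>0$.
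2. **For** each form $y$ in the training sequence:
3. &emsp;**if** the block of $y$ contains unsatisfied ERCs:
4. &emsp;&emsp;pick one of them, $e$, of smallest width;
5. &emsp;&emsp;demote $\ell_e$ by $1$ and promote each member of $W_e$ by $p_e=p(|W_e|)$.

The ERC picked at line 4 is said to *fire*. The *promotion amounts* $p$ are always assumed to be *calibrated* (Magri, 2012), as in (2). MK use $p(w)=1/(w+1)$.

(2) $\quad p(w)\ge 0$ and $w\,p(w)<1$ for every $w\geq 1$.

In a *run*, both the training sequence and the choices at line 4 are arbitrary. Illicit forms may occur, and $\nu$ denotes the number of updates they trigger. Every run makes only $O(\theta+1)$ updates (lemma 1). A run is *complete* if its final values satisfy all the ERCs of the licit forms. It *succeeds* if every ranking which respects its final values generates exactly $L$.

(3) The EDRA *learns* $L$ if there is a constant $c$ such that every complete run with $\theta\ge c(1+\nu)$ succeeds.

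For $\nu=0$, this is the guarantee sought by MK. The linear tolerance of corrupted data in (3) has the best possible order, since $O(\theta)$ updates suffice to train the EDRA on $L$ together with an illicit form.

A complete run accepts all the licit forms. The difficulty is *restrictiveness*: it must also reject all the others.

## 2 A test case and the guarantees available so far

A pattern is *$\mathcal F$-irrelevant* when some set of markedness constraints is violated by exactly the illicit forms. Restrictiveness on these patterns is the subject of Magri (2013a; 2014a). Other patterns can require one faithfulness constraint to end up above a markedness constraint and another below it. For those, the guarantees I know of concern individual test cases.

MK's main test case involves the segments [k g x ɣ ʔ h ɦ], of which only [k g ɣ h] are licit. The constraints are:

- $V=$ IDENT[VOICE], $C=$ IDENT[CONT] and $D=$ IDENT[DOR];
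- $A=$ NOVOISTOP, violated by [g];
- $B=$ NOVOIFRIC, violated by [ɣ] (whether [ɦ] violates it is immaterial);
- $N=$ NODORFRIC, violated by [x] and [ɣ];
- $H=$ \*[h], together with \*[ʔ] and \*[ɦ].

I enlarge this test case in two ways. First, the forms are words of any length. The candidates of a word are the words of the same length, and violations add up over positions. Let $L_0$ be the set of words over [k g ɣ h].

Second, $D$ stands for $d\ge1$ place constraints, each violated by a change between velar and glottal. MK's ERC matrix has $d=1$, whereas the promotion amounts used in their appendix are those for $d=2$. Both readings are thus covered. The ERCs which matter are listed in (4), with MK's numbering.

(4)

| ERC | winner ~ loser | $W_e$ | $\ell_e$ | width |
|---|---|---|---|---|
| 1 | g ~ k | $V$ | $A$ | 1 |
| 2 | g ~ ɣ | $C,N,B$ | $A$ | 3 |
| 3 | ɣ ~ g | $C,A$ | $N$ | 2 |
| 4 | ɣ ~ g | $C,A$ | $B$ | 2 |
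| 5 | ɣ ~ k | $V,C$ | $N$ | 2 |
| 6 | ɣ ~ x | $V$ | $B$ | 1 |
| 7 | ɣ ~ h | $D,V,H$ | $N$ | $d+2$ |
| 8 | h ~ k | $D,C$ | $H$ | $d+1$ |
| 9 | h ~ x | $D,N$ | $H$ | $d+1$ |

To exclude [x], the learner must keep $N$ above $D$, although no ERC demands it. MK's theorem 2 says that it does so for large $\theta$, on uncorrupted single segments, with $p(w)=1/(w+1)$. Their theorem 1 treats the simpler inventory [k ɣ], with velar candidates only.

No extension can cover all patterns. Take the forms 00, 01, 10, 11, their two IDENT constraints $F_1,F_2$, and a constraint $M$ violated once by every form but 00. The ranking $F_1\gg M\gg F_2$ excludes just 01. Yet a learner which first masters 11 lifts both $F_1$ and $F_2$ above $M$ for good, whatever its promotion amounts. Some condition on the pattern is therefore needed.

## 3 Motivating a general guarantee: floors, ceilings, and escorts

Say that $e'$ *precedes* $e$ if they lie in the same block and $e'$ is narrower. When $e$ fires, all the ERCs preceding it are satisfied. This carries information about constraints which $e$ does not mention.

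The *shadow* $U_e$ is the smallest set which includes $W_e\cup\{\ell_e\}$ and contains $\ell_{e'}$ whenever $e'$ precedes $e$ and $W_{e'}\subseteq U_e$. Suppose that $e'$ precedes $e$ and $\ell_{e'}=\ell_e$. If $W_{e'}\subseteq U_e$, then $e$ is *pre-empted*. If $W_{e'}\subseteq U_e\cup\{G\}$ for a faithfulness constraint $G$, then $G$ *overhangs* $e$. Fact (5a) follows by induction on the construction of $U_e$, and it implies the other two.

(5)
- a. When $e$ fires, no member of $U_e$ is higher than $\ell_e$.
- b. A pre-empted ERC never fires.
- c. When $e$ fires, any constraint which overhangs it is strictly higher than $\ell_e$.

A markedness constraint is *inviolate* if no ERC of a licit form demotes it. An ERC of a licit form is *live* if it is not pre-empted and has no inviolate winner-preferrer. All but $O(1+\nu)$ updates turn out to be due to live ERCs.

The first ingredient bounds how far a constraint can sink. Informally, a markedness constraint has *floor* $\varphi$ if it stays above roughly $\varphi\theta$. A live ERC has floor $\varphi$ if it only fires above that height. Formally, floors are the numbers in $[0,1]$ derivable by the rules (6).

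(6)
- a. Zero is always a floor. Any number between zero and a floor is a floor.
- b. A floor of a markedness constraint in $U_e$ is a floor of $e$.
- c. Let $\mathcal G$ be a set of $r\ge0$ faithfulness constraints, $q>0$ and $\varphi\in[0,1]$. Suppose every live ERC demoting the markedness constraint $K$ has floor $\varphi$ or promotes a member of $\mathcal G$ by at least $q$. Then $K$ has floor $\varphi\,(q/(1+q))^r$.
- d. Let $G\in W_e$ be a faithfulness constraint and $S\subseteq U_e$ a set of markedness constraints, with numbers $\varphi_K\in[0,1]$ and $q_K\geq0$ for $K\in S$. Suppose every live ERC demoting $K\in S$ has floor $\varphi_K$, or is overhung by $G$, or promotes $G$ by at least $q_K$. Then $e$ has floor
$$\frac{\sum_{K\in S}q_K\varphi_K}{1+\sum_{K\in S}q_K}.$$

The last two rules reflect the fact that a long descent of a markedness constraint lifts the faithfulness constraints which will eventually stop it. By (6c) with $r=0$, inviolate constraints have floor 1.

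The second ingredient bounds how far a faithfulness constraint $F$ can rise, leaving aside a set $X$ of live ERCs. Suppose that weights $c_K\ge0$ on the markedness constraints satisfy (7). Then $\beta=\sum_Kc_K$ is a *ceiling of $F$ outside $X$*.

(7)
- a. $c_{\ell_e}\ge p_e/(1+p_e)$ for each live $e\notin X$ with $F\in W_e$.
- b. $c_{\ell_e}\ge p_e\sum_K c_K$ for each live $e$ with $F\notin W_e$, where $K$ ranges over the markedness constraints in $W_e$.

The third ingredient handles the ERCs left aside, by having them lift a second faithfulness constraint with a head start over $F$. Let $X$ consist of live ERCs demoting $M$. A faithfulness constraint $G$ *escorts* $X$ if two conditions hold:

- $G\in W_e$ for every $e\in X$;
- every live ERC demoting $M$ has a winner-preferrer which is $G$ or overhangs all of $X$.

The three ingredients combine as follows.

(8) A pair $(M,F)$ of a markedness and a faithfulness constraint is *safe* if $M$ has floor 1, or else there are numbers $\varphi>\beta$ and a set $X$ of live ERCs demoting $M$ such that:
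- a. $M$ has floor $\varphi$ and $F$ has ceiling $\beta$ outside $X$;
- b. if $X$ is not empty, it has an escort $G$, and each of its members is preceded by an ERC $(\{G\},K)$ where $K$ has floor $\varphi$.

(9) A pattern is *certified* if every illicit form $x$ has a licit candidate $y$ and a markedness constraint $M$ distinguishing $x$ from $y$ such that $(M,F)$ is safe for each faithfulness constraint $F$ violated by $(x,y)$ or $(y,x)$.

These definitions make no reference to runs. Appendix A shows that they nonetheless control all runs.

**Theorem 1** *In any typology satisfying (1) and with any calibrated promotion amounts, the EDRA learns every certified pattern.*

Every $\mathcal F$-irrelevant pattern is certified, since $M$ can be taken to be inviolate. The next section shows that both of MK's theorems are special cases as well.

## 4 How to apply the guarantee to the test case

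Lemma 6 checks that every live ERC of $L_0$ is a copy of one of those in (4), in the block of a word containing the corresponding winner segment. Hence $V$ overhangs ERC 2 (through ERC 1) and ERC 4 (through ERC 6), while $C$ overhangs ERC 7 (through ERC 5). ERC 6 also puts $B$ in the shadows of ERCs 5 and 7.

Let $p$ be non-increasing, write $p_w=p(w)$, and set

(10) $\quad u=\dfrac{p_1}{1+p_1},\qquad \rho=\dfrac{p_2}{1+p_2},\qquad v=\dfrac{p_2+p_3u}{1+p_2+p_3}.$

Since $v$ is the mean of $\rho$ and $u$ with weights $1+p_2$ and $p_3$, we have $\rho\le v\le u$. The certificate takes five steps.

1. ERC 1 has floor $u$, by (6d) with $G=V$, $S=\{A\}$ and $(\varphi_A,q_A)=(1,p_1)$. So do ERCs 5, 6 and 7, with $B$ in place of $A$.
2. ERC 3 has floor $v$, by (6d) with $G=C$, $S=\{N,A\}$, $(\varphi_N,q_N)=(1,p_2)$ and $(\varphi_A,q_A)=(u,p_3)$.
3. Rules (6b) and (6c) with $r=0$ now give floor $v$ successively to $N$, ERC 2, $A$, ERC 4 and $B$.
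4. Let $X$ consist of the copies of ERC 7. Each place constraint has ceiling $\rho$ outside $X$, with $c_H=\rho$ and all other weights zero.
5. $V$ escorts $X$, because ERCs 5 and 7 contain $V$ and ERC 3 contains $C$. Moreover, ERC 7 is preceded by ERC 6, which is $(\{V\},B)$.

If $p$ is strictly decreasing, then $v>\rho$ and $(N,D)$ is safe. For MK's amounts, $v=5/19$ and $\rho=1/4$. An illicit word containing [ʔ] or [ɦ] is distinguished from any licit word by an inviolate constraint. Any other illicit word becomes licit when each [x] is replaced by [h], and $N$ distinguishes the two words. Thus $L_0$ is certified.

MK's other inventory [k ɣ] is certified whenever $p_1>0$. There $A$ is inviolate and only ERCs 5 and 6 are live. Rule (6d) with $G=V$ and $S=\{B,N\}$ gives ERC 5, and hence $N$, the floor $(p_1+p_2)/(1+p_1+p_2)$. This exceeds the ceiling $\rho$ of $C$ obtained from $c_N=\rho$, so [x] can be paired with [k].

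For $L_0$, the boundary case $v=\rho$ remains. It arises when $p_1=p_2$ or $p_3=0$. Appendix B settles it and thereby yields an exact characterization.

**Theorem 2** *For any number $d\ge1$ of place constraints and any non-increasing calibrated promotion amounts, the EDRA learns the set $L_0$ of words over* [k g ɣ h] *if and only if $p(2)>0$.*

## 5 How to learn entire typologies

When the promotion amounts decrease fast enough, certification needs no arithmetic. For $w\ge0$, let $\mathcal M_w$ be the smallest set of markedness constraints closed under (11).

(11) If every live ERC of width greater than $w$ which demotes $K$ has a member of $\mathcal M_w$ in its shadow, then $K\in\mathcal M_w$.

A pair $(M,F)$ is *layered* if, for some $w$, $M$ belongs to $\mathcal M_w$ while $F$ is winner-preferring in no live ERC of width at most $w$. A pattern is *layered* if it satisfies (9) with "layered" in place of "safe". This property does not depend on $p$. Call calibrated amounts *steep* if they satisfy (12), a condition which depends only on the numbers of constraints.

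(12) $\quad 0<m\,p(w+1)<(p(w)/2)^{fm}$ for every $w\ge1$.

Steep amounts favor the faithfulness constraints which act with few helpers. They can be seen as an error-driven counterpart of the "favor autonomy" heuristic of Hayes's (2004) batch learner.

**Theorem 3** *With steep promotion amounts, every layered pattern is certified and is therefore learned by the EDRA.*

As an application, consider a *markedness hierarchy*: a rooted tree with $k$ non-root nodes, whose nodes are the forms and are all candidates of one another. Each non-root node $a$ defines a feature borne by $a$ and its descendants. The constraint $M_a$ bans that feature and the IDENT constraint $F_a$ protects it. A chain is thus a markedness scale with stringency constraints, in the sense of de Lacy (2006).

The root is always licit. Conversely, each of the $2^k$ sets $L$ containing the root is generated by ranking the $F_a$ with $a\in L$ above all the markedness constraints and the other $F_a$ below them. On a chain, only $k+1$ of these patterns are $\mathcal F$-irrelevant. All the others have gaps.

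**Theorem 4** *With steep promotion amounts, the EDRA learns all $2^k$ patterns of every markedness hierarchy. With the amounts $p(w)=1/(w+1)$, it fails to learn some pattern of the chain with $k=11$, even from uncorrupted data.*

Both theorems are proved in appendix C.

## 6 Conclusion

MK's subroutine ensures that an ERC fires only when the narrower ERCs of its block are satisfied. This paper has turned that property into a general restrictiveness guarantee, which covers the $\mathcal F$-irrelevant patterns and both of MK's test cases. Their main theorem extends to words, to corrupted data, and to all non-increasing calibrated amounts with $p(2)>0$. Steep amounts retain that success and also learn typologies on which the original amounts fail.

Two limitations remain. Certification is only shown to be sufficient for learning. And the constant $c$ in (3), which depends on the pattern and on the amounts, has not been estimated.

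## A Proof of theorem 1

Fix the typology, the pattern and $p$. Constants in $O(\cdot)$ depend only on these. If (3) fails, there is a sequence of complete unsuccessful runs with $(1+\nu)/\theta\to0$. I therefore fix an arbitrary sequence of complete runs with $(1+\nu)/\theta\to0$ and show that they eventually succeed. The notation $o(\theta)$ refers to this sequence and is uniform over the times in each run. Note that faithfulness constraints are never demoted and that all promotion amounts are smaller than 1.

### A.1 Analysis of an arbitrary run

Calibration means that an update removes more height than it adds, and it adds height only to constraints no higher than the one it demotes. A convex potential therefore cannot grow. For $\gamma>0$, put

(13) $\quad\psi(s)=e^{\gamma s}/\gamma$ for $s\le0$, and $\psi(s)=s+1/\gamma$ for $s\ge0$.

This function is positive, increasing and convex, with $\psi'(s)=\min(1,e^{\gamma s})$. Hence $\psi'(s+2)\le e^{2\gamma}\psi'(s)$. Whenever $s'\le s$ and $0\le q\le1$, it follows that

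(14) $\quad\psi(s'+q)-\psi(s')\le q\,e^{2\gamma}\,\big(\psi(s)-\psi(s-1)\big).$

Let $\eta>0$ be the minimum of $1-wp(w)$ over $w\le f+m$, and choose $\gamma$ with $(1-\eta)e^{2\gamma}\le1$. For a height $\lambda$, let $Q_\lambda=\sum_K\psi(\theta_K-\lambda+1)$, summing over the markedness constraints. Call an update *stray* if it is not due to a live ERC. The first claim below is a form of the known convergence bounds (Magri, 2012; 2016).

**Lemma 1** *Any run makes $O(\theta+1)$ updates, of which $O(1+\nu)$ are stray. No markedness constraint ever exceeds $\theta+O(1)$.*

*Proof.* By (14), no update increases $Q_\lambda$. Suppose $e$ fires with $\theta_{\ell_e}\ge\lambda$. The term of $\ell_e$ then falls by exactly 1, while the other terms rise by at most $1-\eta$ in total. Hence:

(15) Each update with $\theta_{\ell_e}\ge\lambda$ lowers $Q_\lambda$ by at least $\eta$.

Every update has $\theta_{\ell_e}\ge0$, because $W_e$ contains a faithfulness constraint. Taking $\lambda=0$ thus bounds the number of updates.

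Inviolate constraints stay at or above $\theta-\nu$. An ERC with an inviolate winner-preferrer therefore fires only when $\theta_{\ell_e}\ge\theta-\nu$. By (15), this happens at most $m\psi(\nu+1)/\eta$ times. By (5b), there are at most $\nu$ other stray updates.

Finally, $Q_\theta$ never exceeds its initial value $m\psi(1)$, which gives the last claim. ∎

The next lemma keeps the faithfulness constraints away from the top, the problem studied in Magri (2014a). Each halving of the distance between a faithfulness constraint and $\theta$ consumes a fixed amount of a rescaled potential.

**Lemma 2** *There is a constant $\kappa<1$ such that, for large $\theta$, no faithfulness constraint ever exceeds $\kappa\theta$.*

*Proof.* Fix $F$ and an integer $J>2m/\eta$. Let $\lambda_j=(1-2^{-j})\theta$, and suppose that $F$ reaches $\lambda_J$. Let $t_j$ be the first time at which $\theta_F\ge\lambda_j$, and let $R_j$ be the value of $Q_{\lambda_j}/(\theta-\lambda_j)$ at that time. Then $R_0=m+o(1)$.

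Between $t_j$ and $t_{j+1}$, $F$ is promoted at least $(\theta-\lambda_j)/2-1$ times, always with $\theta_{\ell_e}\ge\theta_F\ge\lambda_j$. By (15), $Q_{\lambda_j}/(\theta-\lambda_j)$ falls by at least $\eta/2-o(1)$.

Furthermore, lemma 1 gives $Q_\lambda=\sum_K(\min(\theta_K,\theta)-\lambda)_++O(1)$. For $s\le\theta$, the ratio $(s-\lambda)_+/(\theta-\lambda)$ is non-increasing in $\lambda<\theta$. Replacing $\lambda_j$ by $\lambda_{j+1}$ at time $t_{j+1}$ thus adds at most $o(1)$ to the rescaled potential.

Hence $R_{j+1}\le R_j-\eta/2+o(1)$, so that $R_J<0$, which is impossible. Take $\kappa=1-2^{-J}$. ∎

### A.2 Analysis of the floors

Lemma 3 says that floors have their intended meaning. Rule (6d) generalizes the counting in MK's lemmas 4 and 5.

**Lemma 3** *If $K$ has floor $\varphi$, then $\theta_K\ge\varphi\theta-o(\theta)$ at all times. If $e$ has floor $\varphi$, then $\theta_{\ell_e}\ge\varphi\theta-o(\theta)$ whenever $e$ fires.*

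*Proof.* The proof is by induction on the derivation. Rule (6a) holds because every update has $\theta_{\ell_e}\ge0$. Rule (6b) holds by (5a).

For (6c), choose $\lambda_0=\varphi\theta-o(\theta)$, with $\lambda_0\le\theta$, so that the ERCs assumed to have floor $\varphi$ never take $K$ below $\lambda_0$. Call an update a *record* if it takes $K$ below both $\lambda_0$ and all its earlier values. Charge each non-stray record to a member of $\mathcal G$ which it promotes by at least $q$.

Let $G_1,\dots,G_s$, with $s\le r$, be the constraints charged, in the order of their last records. Let $\lambda_i$ be the value of $K$ just after the last record charged to $G_i$. Just before that record, $\theta_{G_i}\le\lambda_i+1$. So $G_i$ is charged at most $(\lambda_i+1)/q+1$ records.

The descent of the running minimum of $\theta_K$ from $\lambda_{i-1}$ to $\lambda_s$ is due to stray records and to records charged to $G_i,\dots,G_s$. Each record lowers that minimum by at most 1. Therefore
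$$\lambda_{i-1}\le\lambda_s+(\lambda_i+\dots+\lambda_s)/q+o(\theta).$$
Backward induction on $i$ gives $\lambda_i\le(1+1/q)^{s-i}\lambda_s+o(\theta)$. The case $i=0$ yields $\lambda_s\ge\varphi\theta\,(q/(1+q))^r-o(\theta)$. All later records are stray, and there are only $o(\theta)$ of them.

For (6d), suppose that $e$ fires with $\theta_{\ell_e}=\lambda$. Then $G$ has never exceeded $\lambda$. By (5a), each $K\in S$ has descended from $\theta$ to at most $\lambda$.

Choose $\lambda_K=\varphi_K\theta-o(\theta)$, with $\lambda_K\le\theta$, so that the ERCs assumed to have floor $\varphi_K$ fire only above $\lambda_K$. At least $\lambda_K-\lambda-1$ demotions of $K$ have started from a height in $(\lambda,\lambda_K]$. None of them is due to those ERCs. By (5c), none is due to an ERC overhung by $G$. All but $o(\theta)$ of them have thus promoted $G$ by at least $q_K$. Since an update demotes only one constraint, these contributions add up:
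$$\lambda\ge\theta_G\ge\sum_{K\in S}q_K(\varphi_K\theta-\lambda)-o(\theta).$$
Solving for $\lambda$ gives the claim. ∎

### A.3 Analysis of the ceilings

A constraint $F$ can rise only by using up the lead which some markedness constraint has over it. Condition (7a) sets the price of that lead, and (7b) ensures that passing it to other constraints gains nothing. This is a weighted variant of the accounting in Magri (2014b) and in MK's lemmas 1–3.

**Lemma 4** *If $F$ has ceiling $\beta$ outside $X$, the updates not due to $X$ promote $F$ by at most $\beta\theta+o(\theta)$ in total.*

*Proof.* Fix $\varepsilon>0$ and put $c'_K=c_K+\varepsilon$. By calibration, these weights satisfy (7b) strictly. Choose $\gamma$ in (13) so small that they still satisfy (7b) when its right-hand side is multiplied by $e^{2\gamma}$. Let $\Psi=\sum_Kc'_K\,\psi(\theta_K-\theta_F+2)$, and consider an update by a live ERC $e$.

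If $F\notin W_e$, then $\Psi$ does not increase, by (14).

If $F\in W_e$, no argument of $\psi$ increases. The argument for $\ell_e$ is at least 2 and falls by $1+p_e\le2$. So $\Psi$ falls by at least $c'_{\ell_e}(1+p_e)$. By (7a), this is at least $p_e$ when $e\notin X$.

Stray updates change $\Psi$ and $\theta_F$ by $o(\theta)$ in total. Since $\Psi$ starts at $(\beta+m\varepsilon)\theta+o(\theta)$ and stays positive, the total promotion is at most $(\beta+m\varepsilon)\theta+o(\theta)$. Finally, $\varepsilon$ is arbitrary. ∎

### A.4 Analysis of the escorts

Whatever $F$ gains from $X$, the escort gains too. And once $X$ has fired, $M$ cannot sink much below the height the escort had at that moment.

**Lemma 5** *Let $X$ be a set of live ERCs demoting $M$, with escort $G$, and let $F$ have ceiling $\beta$ outside $X$. If $\theta_G\ge\varphi\theta-o(\theta)$ when $X$ first fires, then $\theta_M-\theta_F\ge(\varphi-\beta)\theta-o(\theta)$ from then on.*

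*Proof.* Fix a later time $t$. Let $s$ be the sum of the amounts $p_e$ over the updates due to $X$ up to $t$. By lemma 4, $\theta_F\le\beta\theta+s+o(\theta)$ at time $t$.

Let $\lambda$ be the value of $G$ just before the last of those updates. All of them promote $G$, so $\lambda\ge\varphi\theta+s-o(\theta)$. At that moment $\theta_M\ge\lambda$, and by (5c) every constraint overhanging all of $X$ exceeds $\lambda$. Neither these constraints nor $G$ are ever demoted. From that moment on, a live ERC can therefore demote $M$ only when $\theta_M\ge\lambda$. Hence $\theta_M\ge\lambda-o(\theta)$ at time $t$, and $s$ cancels in the difference. ∎

### A.5 Assembling the lemmas

Let $(M,F)$ be safe. I claim that, far enough along the sequence of runs, $\theta_M>\theta_F$ at all times. If $M$ has floor 1, this follows from lemmas 2 and 3. Otherwise, lemmas 3 and 4 give $\theta_M-\theta_F\ge(\varphi-\beta)\theta-o(\theta)$ until $X$ first fires. When it does, a preceding ERC $(\{G\},K)$ as in (8b) is satisfied, so $\theta_G>\theta_K\ge\varphi\theta-o(\theta)$. Lemma 5 then covers the rest of the run.

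Now take any ranking which respects the final values. By completeness, every form of $L$ is licit. Let $x\notin L$, and take $y$ and $M$ as in (9). The last step uses symmetric candidacy, an idea borrowed from Magri (2013a).

Let $M'$ be the highest markedness constraint distinguishing $x$ from $y$. It is ranked at least as high as $M$, hence above every faithfulness constraint violated by $(x,y)$ or $(y,x)$. So it decides both between $(y,y)$ and $(y,x)$ and between $(x,y)$ and $(x,x)$. Since $y$ is licit, $M'$ prefers $y$. Thus $(x,y)$ beats $(x,x)$, and $x$ is illicit by (1c). ∎

## B Proof of theorem 2

### B.1 Analysis of the blocks

Changing several segments of a word at once can make markedness violations cancel. The next lemma says that this produces no new live ERCs.

**Lemma 6** *The block of a word $y\in L_0$ contains the ERCs in (4) of each of its segments, and it contains no other live ERC.*

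*Proof.* The first claim follows by changing one position. For the second, let $(W,\ell)$ be live and arise from a loser $z$. Then $z$ contains neither [ʔ] nor [ɦ], since \*[ʔ] and \*[ɦ] are inviolate. Recall that $y$ contains no [x].

If $V\notin W$, the two words have the same voiced positions, hence the same total number of [g]'s and [ɣ]'s. If $C\notin W$, they have the same total number of violations of $N$ and $H$. There are five cases.

- If $\ell\in\{A,B\}$ and $V\in W$, then $W\supseteq W_1=W_6$.
- If $\ell=A$ and $V\notin W$, then $z$ has fewer [g]'s and more [ɣ]'s, so $W\supseteq W_2$.
- If $\ell\in\{B,N\}$ and $V\notin W$, then $z$ has fewer [ɣ]'s and more [g]'s, so $W\supseteq W_3=W_4$.
- If $\ell=N$ and $V\in W$, then either $C\in W$ and $W\supseteq W_5$, or $z$ has more [h]'s and $W\supseteq W_7$.
- If $\ell=H$, then $D\in W$, and either $C\in W$ or $N\in W$. So $W\supseteq W_8$ or $W\supseteq W_9$.

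In each case, $W$ includes the winner-preferrers of an ERC of (4) with the same $\ell$. That ERC is in the block, because $y$ violates $\ell$. A strict inclusion would make $(W,\ell)$ pre-empted. ∎

### B.2 Analysis when $p(2)=0$

Consider a complete run with $\nu=0$. By lemma 6, the only ERCs of width 1 are ERCs 1 and 6, so $C$ stays at 0. ERCs 2, 3 and 4 end up satisfied, so $C$ ends above the highest of $A$, $B$ and $N$. Hence $N$ ends below every faithfulness constraint. As [x] violates only $N$, it is licit, and the run fails for every $\theta$.

### B.3 Analysis before ERC 7 fires

From now on let $p_2>0$, and fix a sequence of runs as in appendix A. Put $p'=p(d+1)\le p_2$, and let the name of a constraint stand for its current value. Steps 3 and 4 of section 4, with lemmas 3 and 4, give $N\ge\rho\theta-o(\theta)$ and $D\le\rho\theta+o(\theta)$ until ERC 7 first fires. These two bounds meet, so a finer argument is needed to separate the constraints.

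**Lemma 7** *There is $\delta>0$ such that $N-D\ge\delta\theta-o(\theta)$ until ERC 7 first fires.*

*Proof.* Inspection of (4) shows that the ERCs other than ERC 7 never decrease $C+p_2(N-D)$ and never change $D+p'H$. Since $H\le\theta+O(1)$, it follows that

(16) $\quad C\ge p_2\theta-p_2(N-D)-o(\theta),\qquad D\le p_2(\theta-H)+o(\theta).$

We have $p_2>\rho$ and $\rho-p_2+p_2^2=p_2^3/(1+p_2)>0$. So we can fix $\delta\in(0,1)$ with

(17) $\quad\delta<p_2(1-\delta)-\rho,\qquad\delta<\rho-p_2+p_2^2(1-\delta).$

Apart from stray updates, only ERCs 3, 5 and 8 decrease $N-D$ in this stage. Suppose one of them fires while $N-D\le\delta\theta$. By (16), $C\ge p_2(1-\delta)\theta-o(\theta)$.

If it is ERC 3 or 5, then $N\ge C$. Hence $N-D\ge(p_2(1-\delta)-\rho)\theta-o(\theta)$.

If it is ERC 8, then $H\ge C$, and (16) gives $D\le(p_2-p_2^2(1-\delta))\theta+o(\theta)$. Hence $N-D\ge(\rho-p_2+p_2^2(1-\delta))\theta-o(\theta)$.

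Both conclusions eventually contradict $N-D\le\delta\theta$, by (17). As $N-D$ starts at $\theta$, the lemma follows. ∎

### B.4 Analysis when ERC 7 first fires

ERC 7 has to wait until ERCs 5 and 6 are satisfied. By that time, $V$ has profited from the descent of $B$ and also from that of $A$ or $N$.

**Lemma 8** *When ERC 7 first fires, $V\ge\rho(2-\kappa)\theta-o(\theta)$, with $\kappa$ as in lemma 2.*

*Proof.* At that moment $V>B$ and $C>N$. Let $\alpha_i$ count the earlier updates by ERC $i$. Since $p_1\geq p_2$, we have $V\ge p_2(\alpha_1+\alpha_5+\alpha_6)$. ERC 4 demotes $B$ only when it is already below $V$, so $\alpha_6\ge\theta-V-o(\theta)$. Together these give
$$V\ge\rho\,(\theta+\alpha_1+\alpha_5)-o(\theta).$$
It remains to show that $\alpha_1+\alpha_5\ge(1-\kappa)\theta-o(\theta)$.

Suppose ERC 2 has fired. When it first did, $A<V\le\kappa\theta$, and $A$ had been demoted only by ERC 1 and by stray updates. So $\alpha_1\ge(1-\kappa)\theta-o(\theta)$.

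Suppose ERC 2 has not fired. Then $A\ge\theta-\alpha_1-o(\theta)$ throughout. ERC 3 fires only when $N\ge A$, so the same bound holds for $N$ just after the last update by ERC 3, or at the start if there is none. Thereafter only ERC 5 and stray updates demote $N$. Hence $\kappa\theta\ge C>N\ge\theta-\alpha_1-\alpha_5-o(\theta)$. ∎

### B.5 Assembling the lemmas

Lemma 7 keeps $N$ above $D$ until ERC 7 fires. By lemma 8, lemma 5 then applies with $G=V$, $\beta=\rho$ and $\varphi=\rho(2-\kappa)>\rho$. It keeps $N$ above $D$ for the rest of the run. By lemmas 2 and 3, \*[ʔ] and \*[ɦ] stay above all the faithfulness constraints. The last step of section A.5 now applies to the pairing of illicit with licit words given in section 4. ∎

## C Proofs of theorems 3 and 4

### C.1 Analysis of layered patterns

It suffices to show that a layered pair $(M,F)$ is safe. List $\mathcal M_w$ as $K_1,K_2,\dots$ in the order in which (11) adds its members. If $w=0$, then (6b) and (6c) with $r=0$ give floor 1 to each $K_i$ in turn, and thus to $M$.

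For $w\ge1$, put $\sigma=(p(w)/(1+p(w)))^f$. By induction, $K_i$ has floor $\sigma^i$. Indeed, each live ERC demoting $K_i$ with width greater than $w$ has an earlier $K_j$ in its shadow, and so has floor $\sigma^{i-1}$. Steep amounts are decreasing, so each of the others promotes some faithfulness constraint by at least $p(w)$. Rule (6c) thus applies with $\mathcal G$ the set of all faithfulness constraints.

Hence $M$ has floor $\sigma^m\ge(p(w)/2)^{fm}$. The constant weights $c_K=p(w+1)$ satisfy (7a) with $X$ empty, because $F$ occurs only in live ERCs wider than $w$. They satisfy (7b) by calibration. So $F$ has ceiling $m\,p(w+1)$, which is below the floor of $M$ by (12). ∎

### C.2 Analysis of hierarchies under steep amounts

Let $e$ be an ERC in the block of a licit node $y$, with $\ell_e=M_a$. Then $y$ is $a$ or a descendant of $a$. The loser satisfies $M_a$, so it lacks the feature of $y$, and $F_y\in W_e$. In particular, every live ERC of width 1 has $W_e=\{F_y\}$ for some licit $y$.

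The parent of $y$ contributes the ERC $(\{F_y\},M_y)$ to the block. If $e$ has width greater than 1, this ERC precedes it. Then either $y=a$ and $e$ is pre-empted, or $y$ is a proper descendant of $a$ and $M_y\in U_e$. By induction from the leaves, all markedness constraints belong to $\mathcal M_1$. Hence $(M_a,F_b)$ is layered whenever $b$ is illicit.

Pair an illicit node $x$ with its nearest licit ancestor. The constraint $M_x$ distinguishes them, and they differ only in the features of illicit nodes. The pattern is therefore layered, and theorem 3 applies.

### C.3 Analysis of a chain under the original amounts

Take the chain $0,1,\dots,11$ with root 0 and only 10 illicit, and let $p(w)=1/(w+1)$. On a chain, no ERC promotes a markedness constraint, so a satisfied ERC stays satisfied.

Feed the form 11 until its block is satisfied. The ERCs of that block which are not pre-empted are $(\{F_j,\dots,F_{11}\},M_j)$, of width $w=12-j$. They fire in successive stages $w=1,\dots,11$, and $F_{11}$ is always a highest faithfulness constraint.

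In stage $w$, the constraint $M_{12-w}$ descends from $\theta$ until it passes $F_{11}$. Up to $O(1)$, this multiplies the gap $\theta-\theta_{F_{11}}$ by $1/(1+p(w))=(w+1)/(w+2)$. After stage $w$, the gap is thus $2\theta/(w+2)+O(1)$.

Stage 2 leaves $M_{10}$ at $\theta/2+O(1)$. The constraint $F_{10}$ shares all the promotions of $F_{11}$ except those of stage 1. It therefore reaches
$$\left(\tfrac{11}{13}-\tfrac13\right)\theta+O(1)=\tfrac{20}{39}\theta+O(1),$$
which is permanently above $M_{10}$ for large $\theta$.

Now complete the run with any licit data. The ERCs of the form 10 which demote $M_{10}$ are satisfied through $F_{10}$. Each of its other ERCs is obtained by adding $F_{10}$ to an ERC of the licit form 9, and so is satisfied too. The final grammar thus accepts 10. ∎
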